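# The Model Checking Problem for Distributed Knowing How Encodes SAT Whenever There Are Many Joint Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature of a model of distributed knowing how records which group owns each atomic action. If it allows $D$ joint actions, model checking takes time at most $D$ times a polynomial. We show that over *every* signature, with imperfect information, checking the single formula $Kh_Ip$ encodes CNF satisfiability with $(1-o(1))\log_2D$ variables. Under a nonuniform hardness hypothesis for depth-three satisfiability, a class of signatures has tractable model checking exactly when $D$ is polynomially bounded on it. With tractability read as polynomial circuit size, this dichotomy is equivalent to the hypothesis.

## 1 Introduction

In the logic of distributed knowing how [7], a group acts by splitting into disjoint subgroups, each of which performs one of its own atomic actions. Wang and de Haan [16] proved that model checking for this logic is $\Delta_2^p$-complete. Their algorithm leaves the search through the joint actions to an $\mathsf{NP}$ oracle. Their lower bound uses many agents with two individual actions each, much like the earlier bound for ATL over alternating transition systems [5].

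We ask which other assignments of actions to groups allow a faster algorithm. Call such an assignment, with one owner per action, a *signature* $\Sigma$, and let $D$ be its number of joint actions. Trying them all takes time $D\cdot N^{O(1)}$ on inputs of length $N$. We prove three lower bounds that ask nothing about how the groups overlap. All three use imperfect information.

1. **Tractability (Theorem 8).** Let $\mathsf H$ be the hypothesis, made precise in Section 2, that depth-three satisfiability has no subexponential circuits. It follows from a nonuniform, almost-everywhere form of $\mathsf{FPT}\ne\mathsf{W[1]}$. Under $\mathsf H$, an arbitrary class of signatures has polynomial-time model checking iff $D\le|\Sigma|^{O(1)}$ on it. The same dichotomy for polynomial-size circuits is equivalent to $\mathsf H$.
2. **Hardness (Theorem 10).** Under reductions with advice, the problem remains $\Delta_2^p$-hard on every class that contains, for each $n$, a signature of size $n^{O(1)}$ with at least $2^n$ joint actions. No other class is even $\mathsf{NP}$-hard, unless for every $\varepsilon>0$ SAT has circuits of size $2^{N^\varepsilon}$ infinitely often.
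3. **The exponent (Theorem 12 and Corollary 13).** Unconditionally, every signature with $D$ large encodes CNF satisfiability with $\log D-O(\log^{2/3}D)$ variables. Consider any efficiently constructible sequence of signatures on which $D$ grows without large gaps and $|\Sigma|=D^{o(1)}$. A $D^{1-\varepsilon}N^{O(1)}$ algorithm for it would solve CNF satisfiability with $n$ variables and $m$ clauses of unbounded width in time $2^{(1-\delta)n}m^{O(1)}$, for some $\delta>0$.

We do not assume the Exponential Time Hypothesis or its strong form. Both concern clauses of bounded width, and the failure of the former has recently been reported (see [9]).

When all actions are individual, one can divide the variables of a formula among the agents, in the manner of [11]. In general the joint actions are the independent sets of an arbitrary graph, and no such product structure is given. Our results are thus analogous to those of Grohe [4] and Marx [8] on arbitrary classes of constraint graphs. The proofs borrow colour coding [2], the idea of hashing correlated blocks separately [14], and a covering argument for linear hash functions [1].

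## 2 Preliminaries

Logarithms are to base 2. A *signature* $\Sigma=(I,\{A_G\}_{G\subseteq I})$ consists of a finite set of agents and finite sets of atomic actions, with $A_\emptyset=\emptyset$. We take the sets $A_G$ to be pairwise disjoint and call $G$ the *owner* of the actions in $A_G$. In [7, 16] incomparable groups may share an action, but giving each its own copy changes no truth value. Put $A=\bigcup_GA_G$. The size $|\Sigma|\ge2$ is the length of a list of the agents and the nonempty sets $A_G$.

A *joint action* of $G$ is a set $X\subseteq A$ whose members have pairwise disjoint owners contained in $G$. When no group is named, we mean $I$. Let $D=D(\Sigma)$ be the number of joint actions, including the empty one. Let $R$ be their largest cardinality, and put $L=\lceil\log D\rceil$. Subsets of joint actions are joint actions, so $R\le L$.

A *$\Sigma$-model* $\mathcal M$ has a finite set $S$ of states, an equivalence relation $\sim_i$ for each agent, a relation $\xrightarrow{a}$ for each $a\in A$, and a valuation. Put
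$$\sim_G\;=\bigcap_{i\in G}\sim_i,\qquad\qquad \xrightarrow{X}\;=\bigcap_{a\in X}\xrightarrow{a}.$$
The transition relations of the nested distributed actions of [7] are exactly the relations $\xrightarrow{X}$ for nonempty joint actions $X$ ([7, Proposition 14], [16, Lemma 3]). We say that $X$ is *executable* on $E\subseteq S$ if each state of $E$ has an $X$-successor.

Formulas are built from proposition letters by Boolean connectives and the modalities $K_G$ and $Kh_G$. The formula $K_G\varphi$ holds at $s$ if $\varphi$ holds throughout the $\sim_G$-class of $s$. A *strategy* of $G$ assigns to some of the $\sim_G$-classes a nonempty joint action of $G$ that is executable there. An execution moves from such a class to any class that the assigned action can reach from it, and stops at a class with no assigned action. The formula $Kh_G\varphi$ holds at $s$ if, for some strategy, every execution from the class of $s$ stops, and does so in a class on which $\varphi$ holds throughout.

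We use this semantics through the following characterization.

**Lemma 1** ([16, Lemmas 4 and 5]). *The states satisfying $Kh_G\varphi$ are those in the least set $W$ of $\sim_G$-classes such that*

- *$W$ contains every class on which $\varphi$ holds throughout, and*
- *$W$ contains $E$ whenever some nonempty joint action of $G$ is executable on $E$ and leads from $E$ only into classes of $W$.*

The classes in $W$ are *winning*, and the others are *losing*. By Lemma 1, model checking takes polynomial time apart from polynomially many *one-step queries*, which ask whether a joint action as in the second item exists for given $G$, $E$ and $W$.

For a class $\mathcal C$ of signatures we study the following promise problem.

> **CheckDKH($\mathcal C$)**
>
> **Input:** a model $\mathcal M$ with signature in $\mathcal C$, a state $s$, and a formula $\varphi$, of total length $N$.
>
> **Question:** is $\varphi$ true at $s$?

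Call $\mathcal C$ *polynomially bounded* if there is a $c$ with $D(\Sigma)\le|\Sigma|^c$ for all $\Sigma\in\mathcal C$.

A *depth-three formula* is a conjunction of disjunctions of conjunctions of literals. Let $\mathrm{size}(v,m)$ be the least size of a Boolean circuit that decides satisfiability of depth-three formulas on $v$ variables written with at most $m$ bits.

**Hypothesis $\mathsf H$.** *For every $c$ there is a $\delta>0$ such that, for all sufficiently large $v$, some $m$ satisfies $\mathrm{size}(v,m)>2^{\delta v}m^c$.*

Thus $\mathsf H$ excludes circuits of size $2^{o(v)}m^{O(1)}$, even for infinitely many $v$. It is a nonuniform relative of $\mathsf{M[3]}\ne\mathsf{FPT}$ [3, Chapter 16]. A standard encoding derives it from the hardness of finding cliques.

**Lemma 2.** *Suppose that for every $c$ there is a $k$ such that, for all large $n$, detecting a $k$-clique in $n$-vertex graphs requires circuits larger than $n^c$. Then $\mathsf H$ holds.*

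*Proof.* Let $\mathsf H$ fail for $c$, and fix $k$. For infinitely many $v$ we have $\mathrm{size}(v,m)\le2^{v/k}m^c$ for all $m$. Put $n=2^{\lfloor v/k\rfloor}$ and let the variables spell $k$ vertices in binary. For each two positions and each pair of equal or nonadjacent vertices, one clause forbids that pair in those positions. For large $n$ the formula has at most $n^3$ bits. This gives circuits of size $n^{O(1)}$ for infinitely many $n$, with an exponent independent of $k$. ∎

## 3 The Upper Bound

**Theorem 3.** *Model checking takes time $D\cdot N^{O(1)}$. If every $\sim_i$ is the identity, $D$ can be replaced by the number of maximal joint actions.*

*Proof.* Join two actions by an edge when their owners intersect. The joint actions are the independent sets of this graph. Backtracking lists them in time $D\cdot N^{O(1)}$, and one pass through the list answers a one-step query.

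For the second claim, the maximal independent sets can be listed in polynomial time per set [15]. Suppose $X$ answers a query for $G$ and $E=\{s\}$. Choose $s'$ with $s\xrightarrow{X}s'$ and a maximal joint action $Y\supseteq X$. Let $X'$ consist of those $a\in Y$ with $s\xrightarrow{a}s'$ whose owner lies in $G$. Then $X'\supseteq X$ and $X'$ is executable on $E$, so it also answers the query. It therefore suffices to try all pairs $(Y,s')$. ∎

Let $Q_d$ be the signature with $d$ agents, one individual action $\alpha_i$ for each agent $i$, and no other actions. It has $2^d$ joint actions but only one maximal joint action. Hence a lower bound in terms of $D$ that covers all signatures has to use imperfect information.

## 4 The Lower Bound

We show that every signature can simulate $Q_d$ for $d$ proportional to $\log D$, and that $Q_d$ encodes depth-three satisfiability.

### 4.1 Hashing block by block

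Suppose $A$ is partitioned into *blocks* $B_1,\dots,B_t$. A *test* is a subset of a single block. For a list $\mathbf U=(U_1,\dots,U_v)$ of tests and $X\subseteq A$, put
$$\mathbf U(X)=\bigl(|X\cap U_1|\bmod2,\ \dots,\ |X\cap U_v|\bmod2\bigr).$$
We identify sets with their characteristic vectors, so a test inside $B_j$ is a linear form on $\mathbb F_2^{B_j}$.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of at most $2^L$ subsets of $A$, and let $1\le t\le L$. In time polynomial in $|A|$ and $2^L$ one can find a list $\mathbf U$ of $v$ tests with*
$$\log|\mathcal F|-\log\binom{L+t}{t}\le v\le L\qquad\text{and}\qquad|\mathbf U(\mathcal F)|\ge2^{v-t}.$$

*Proof.* Form the tree whose nodes at depth $j$ are the sets $X\cap(B_1\cup\dots\cup B_j)$ with $X\in\mathcal F$. The parent of a node is its restriction to the first $j-1$ blocks. We first find a large subtree with uniform branching, by an induction in the style of Pajor [10].

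A leaf *admits* the empty tuple. An inner node admits a tuple $(x,\bar u)$ of nonnegative integers if at least $2^x$ of its children admit $\bar u$. The *weight* of a tuple is 2 raised to the sum of its entries.

We claim that the number of leaves below a node is at most the total weight of the tuples it admits. This holds at a leaf. If exactly $b$ children of a node admit $\bar u$, then the node admits $(x,\bar u)$ whenever $2^x\le b$, and
$$b\le\sum_{x\,:\,2^x\le b}2^x.$$
Multiplying by the weight of $\bar u$ and summing over $\bar u$ gives the induction step.

A tuple admitted by the root has weight at most $|\mathcal F|$, so its entries sum to at most $L$. There are at most $\binom{L+t}t\le4^L$ such tuples. By the claim, the root admits some $(v_1,\dots,v_t)$ whose sum $v$ satisfies the stated bounds. Compute the admitted tuples bottom-up, and keep a subtree in which every node at depth $j-1$ has exactly $2^{v_j}$ children.

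Next, for any multiset $\Delta$ of nonzero vectors in $\mathbb F_2^{B_j}$, we can find a linear map $h_j:\mathbb F_2^{B_j}\to\mathbb F_2^{v_j}$ that vanishes on at most $2^{-v_j}|\Delta|$ of them. To do so, choose the images of the basis vectors in order. A vector whose last nonzero coordinate is $a$ vanishes for exactly one choice of the image of $a$, and we choose an image that makes the fewest such vectors vanish.

We now choose $h_1,\dots,h_t$ in turn. We maintain a set $T_j$ of depth-$j$ nodes of the subtree on which $(h_1,\dots,h_j)$ is injective. The set $T_0$ consists of the root. Given $T_{j-1}$, let $\Delta$ consist of the differences of all unordered pairs of siblings with parent in $T_{j-1}$, and choose $h_j$ as above. At most $|T_{j-1}|(2^{v_j}-1)/2$ of these pairs collide under $h_j$. Delete one member of each colliding pair, and let $T_j$ consist of the remaining children. Then $|T_j|\ge|T_{j-1}|\,2^{v_j-1}$, so $|T_t|\ge2^{v-t}$. The coordinates of the maps $h_j$ are the required tests. ∎

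Call sets $U_1,\dots,U_d\subseteq A$ *free* if every $J\subseteq\{1,\dots,d\}$ has the form $\{i:X\cap U_i\ne\emptyset\}$ for some joint action $X$.

**Lemma 5.** *Every signature with $D\ge2$ has a free list of at least $L/100$ sets.*

*Proof.* If $R\ge L/100$, take the singletons of a largest joint action. So assume $1\le R<L/100$.

For some $r$ with $1\le r\le R$, at least $(D-1)/R\ge2^{L-1}/R$ joint actions have cardinality $r$. Assign the actions to $r$ blocks independently and uniformly. A given $r$-set has one action in each block with probability $r!/r^r\ge e^{-r}$. Hence, for some partition, the family $\mathcal F$ of joint actions with exactly one action in each block has size at least $2^{L-1}/(Re^R)$.

Apply Lemma 4 with $t=r$. Since $\binom{L+r}r\le(101e)^{L/100}<2^{0.09L}$, we get
$$\log|\mathbf U(\mathcal F)|\ \ge\ L-1-\log R-R\log e-0.09L-R\ >\ L/2.$$

The Sauer–Shelah lemma [12, 13] says that a subset of $\{0,1\}^v$ with more than $\sum_{i\le k}\binom vi$ elements takes all possible values on some $k+1$ coordinates. Here $v\le L$ and
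$$\sum_{i\le L/10}\binom Li\le(10e)^{L/10}<2^{L/2}.$$
So more than $L/10$ of the tests jointly take all values on $\mathcal F$. Each $X\in\mathcal F$ meets a test in at most one action, so the parity is 1 iff the intersection is nonempty. These tests are therefore free. ∎

### 4.2 The reduction

**The formula gadget.** Let $\Phi=\bigwedge_i\bigvee_jT_{ij}$ be a depth-three formula on $v\ge1$ variables, with at least one conjunct. View each $T_{ij}$ as a set of literals, and name the actions of $Q_{2v}$ by the $2v$ literals. The model $\mathcal M_\Phi$ is as follows.

- There is an entry state $e_i$ for each conjunct, a success state $g_{ij}$ for each $T_{ij}$, and a failure state $b_y$ for each variable $y$.
- For every agent, the entry states form one class $E$, and all other classes are singletons.
- We have $e_i\xrightarrow{a}g_{ij}$ iff the complement of the literal $a$ is not in $T_{ij}$.
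- We have $e_i\xrightarrow{a}b_y$ iff $a\notin\{y,\neg y\}$. There are no other transitions.
- The letter $p$ holds exactly at the success states.

**The translation.** Let $U_1,\dots,U_d$ be free for $\Sigma$, with $d\ge1$, and let $\mathcal M$ be a $Q_d$-model. The $\Sigma$-model $\mathcal M^\Sigma$ has the same states and valuation. Each of its agents has the indistinguishability relation of the full group of $\mathcal M$. Its transitions are
$$\xrightarrow{a}\;=\bigcap_{i\,:\,a\in U_i}\xrightarrow{\alpha_i},$$
where an empty intersection is $S\times S$.

### 4.3 An example

Take four agents, with one action $a_{ij}$ for each pair $\{i,j\}$. The joint actions are the ten matchings of the complete graph on four vertices. For $i=1,2,3$, let $U_i$ contain the actions involving agent $i$. These sets are free: $\{i\}$ arises from $\{a_{i4}\}$, the pair $\{i,j\}$ from $\{a_{ij}\}$, and $\{1,2,3\}$ from $\{a_{12},a_{34}\}$. In the translation, $a_{12}$ acts as $\{\alpha_1,\alpha_2\}$ and $a_{34}$ acts as $\alpha_3$. The signature thus simulates three independent agents, although it never performs three actions at once.

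### 4.4 Correctness

We view an assignment as the set of its true literals. A nonempty set $X$ of literals is *good* if, in $\mathcal M_\Phi$, it is executable on $E$ and leads to no failure state.

**Lemma 6.** *Every satisfying assignment of $\Phi$ is good. Every good set contains a literal of each variable, and every assignment contained in it satisfies $\Phi$. Hence $Kh_Ip$ holds on $E$ iff $\Phi$ is satisfiable.*

*Proof.* The set $X$ avoids $b_y$ iff it contains $y$ or $\neg y$. If it avoids all failure states, it is executable iff for every $i$ some $T_{ij}$ is contradicted by no literal of $X$. An assignment satisfies $T_{ij}$ iff none of its literals contradicts $T_{ij}$. This gives the first two claims. Success and failure states have no successors, so the last claim follows from Lemma 1. ∎

An *$I$-formula* is a formula whose modalities all carry the full group. It can be evaluated over any signature.

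**Theorem 7.** *Let $1\le d\le(\log D(\Sigma))/100$. For every $Q_d$-model there is a $\Sigma$-model on the same states that satisfies the same $I$-formulas at each state. It is computable in polynomial time from the given model, $\Sigma$, and $d$ subsets of $A$ that depend only on $\Sigma$ and $d$.*

*Proof.* Take $d$ free sets from Lemma 5 and form $\mathcal M^\Sigma$. A nonempty joint action $X$ of $\Sigma$ has the relation $\bigcap_{i\in J}\xrightarrow{\alpha_i}$, where $J=\{i:X\cap U_i\ne\emptyset\}$. By freeness, every nonempty $J$ occurs. So the nonempty joint actions of the two models have the same relations, except that $\mathcal M^\Sigma$ may also have $S\times S$. That relation leads into every class and never adds a new winning class. The relation $\sim_I$ is the same in both models. The claim follows from Lemma 1 by induction on formulas. ∎

### 4.5 Complexity

Polynomially bounded classes have polynomial-time model checking by Theorem 3. Hypothesis $\mathsf H$ is exactly what is needed for the converse at the level of circuits.

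**Theorem 8.** *The following are equivalent.*

1. *Hypothesis $\mathsf H$ holds.*
2. *For every class $\mathcal C$, CheckDKH($\mathcal C$) has polynomial-size circuits iff $\mathcal C$ is polynomially bounded.*

*Moreover, if $\mathsf H$ holds and $\mathcal C$ is not polynomially bounded, then even $Kh_Ip$ cannot be checked over $\mathcal C$ in time $D^{o(1)}N^{O(1)}$.*

*Proof.* Assume $\mathsf H$, and let $\mathcal C$ not be polynomially bounded. Choose $\Sigma_j\in\mathcal C$ with $D_j:=D(\Sigma_j)>|\Sigma_j|^j$, and put $v_j=\lfloor(\log D_j)/200\rfloor$. Then $v_j\to\infty$ and $|\Sigma_j|=2^{o(v_j)}$.

By Lemma 6 and Theorem 7, a depth-three formula with $v_j$ variables and $m$ bits reduces to checking $Kh_Ip$ on a $\Sigma_j$-model. With $\Sigma_j$ and its free sets hardwired, the reduction has circuits of size $(|\Sigma_j|v_jm)^{O(1)}$. An algorithm or circuit family of cost $D^{o(1)}N^{O(1)}$ would therefore give $\mathrm{size}(v_j,m)\le2^{o(v_j)}m^{O(1)}$ for all $m$, contrary to $\mathsf H$. This proves (2) and the final claim.

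Now let $\mathsf H$ fail. There are then a constant $c$ and positive integers $v_1<v_2<\cdots$ with
$$\mathrm{size}(v_j,m)\le2^{v_j/j}m^c\quad\text{for all }m.$$
Let $\Sigma_j$ be $Q_{v_j}$ together with $\lceil2^{v_j/j}\rceil$ further agents who have no actions. Then $D(\Sigma_j)=2^{v_j}$ and $|\Sigma_j|=2^{o(v_j)}$, so the class of these signatures is not polynomially bounded.

A one-step query $(G,E,W)$ over $\Sigma_j$ is a depth-three satisfiability problem. Let the variable $y_i$ say that $\alpha_i$ is used, and put $Z(s,s')=\{i\le v_j:\text{not }s\xrightarrow{\alpha_i}s'\}$. The formula is
$$\bigvee_iy_i\ \wedge\ \bigwedge_{i\notin G}\neg y_i\ \wedge\ \bigwedge_{s\in E}\ \bigvee_{s'\in S}\ \bigwedge_{i\in Z(s,s')}\neg y_i\ \wedge\bigwedge_{s\in E,\ s'\notin\bigcup W}\ \bigvee_{i\in Z(s,s')}y_i,$$
with $i$ ranging over $1,\dots,v_j$. It has $N^{O(1)}$ bits. If $\Sigma_j$ occurs in an input of length $N$, then $j\le N$ and $2^{v_j/j}\le N$. So at most $N$ circuits, each of size $N^{O(1)}$, answer all queries arising at that length. Model checking for this class has polynomial-size circuits, and (2) fails. ∎

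To locate the $\Delta_2^p$-hard classes, we adapt the layered reductions of [5, 16] to a single group. An instance of the $\Delta_2^p$-complete problem SNSAT [6] defines truth values successively by
$$x_i\Leftrightarrow\exists Z_i\,F_i(x_1,\dots,x_{i-1},Z_i)\qquad(1\le i\le n),$$
and asks whether $x_n$ is true. Here the $Z_i$ are disjoint sets of further variables, and each $F_i$ may be taken to be a nonempty CNF formula.

**Lemma 9.** *An SNSAT instance with $v$ variables in total reduces in polynomial time to checking an $I$-formula on a $Q_{2v}$-model.*

*Proof.* The model has levels $1,\dots,n$. For each $i\le\ell$, level $\ell$ contains a copy of $\mathcal M_{F_i}$, built over all $v$ variables, with entry class $E_i^\ell$. Add to $E_i^\ell$ one extra state, from which every action leads to a fresh success state. Label all success states of level $\ell$ by $p_\ell$ alone.

For each $j<\ell$, level $\ell$ also contains a state $u_j^\ell$, which forms its own class and is labelled $q_\ell$. From it every action leads to all of $E_j^{\ell-1}$. For each $j<i$, add these transitions from the extra state of $E_i^\ell$:

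- every action except $\neg x_j$ leads to all of $E_j^\ell$;
- every action except $x_j$ leads to $u_j^\ell$.

Put $\Psi_1=Kh_Ip_1$ and $\Psi_\ell=Kh_I\bigl(p_\ell\vee(q_\ell\wedge\neg\Psi_{\ell-1})\bigr)$. We show that $\Psi_\ell$ holds on $E_i^\ell$ iff $x_i$ is true, by induction on $\ell$ and then on $i$.

Let $j<i$. The goal of $\Psi_{\ell-1}$ is false at $u_j^\ell$, whose only successor class is $E_j^{\ell-1}$. So $\Psi_{\ell-1}$ holds at $u_j^\ell$ iff $x_j$ is true. The goal of $\Psi_\ell$ is false on all lower levels, and no transition goes up a level. Hence $\Psi_\ell$ holds at $u_j^\ell$ iff its goal holds there, that is, iff $x_j$ is false. By the inner induction hypothesis, $\Psi_\ell$ holds on $E_j^\ell$ iff $x_j$ is true.

Exactly one of $E_j^\ell$ and $\{u_j^\ell\}$ is therefore losing, and a set of literals avoids it iff it contains the true literal of $x_j$. Thus $E_i^\ell$ is winning iff some good set for $F_i$ contains the true literals of $x_1,\dots,x_{i-1}$. By Lemma 6, this happens iff $x_i$ is true. The reduction outputs the model, a state of $E_n^n$, and $\Psi_n$. ∎

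Call $\mathcal C$ *rich* if there is a polynomial $P$ such that, for every $n$, some $\Sigma\in\mathcal C$ has $|\Sigma|\le P(n)$ and $D(\Sigma)\ge2^n$.

**Theorem 10.** *Consider polynomial-time many-one reductions with polynomial advice.*

1. *If $\mathcal C$ is rich, CheckDKH($\mathcal C$) is $\Delta_2^p$-hard.*
2. *If $\mathcal C$ is not rich and CheckDKH($\mathcal C$) is $\mathsf{NP}$-hard, then for every $\varepsilon>0$, SAT has circuits of size $2^{N^\varepsilon}$ for infinitely many input lengths $N$.*

*Proof.* (1) For SNSAT instances of length $N$, the advice is a signature in $\mathcal C$ of size at most $P(200N)$ with $D\ge2^{200N}$, together with $2N$ free sets. Apply Lemma 9 and Theorem 7.

(2) Let the reduction from SAT have output length at most $N^c$ for $N\ge2$, with $c$ an integer. Fix an integer $k>1/\varepsilon$. For infinitely many $n$, every $\Sigma\in\mathcal C$ with $|\Sigma|\le n^{ck}$ has $D<2^n$, since otherwise $n^{ck}$ plus a constant would witness richness. At the lengths $N=n^k$, Theorem 3 gives circuits of size $2^{O(n)}$, which is eventually below $2^{N^\varepsilon}$. ∎

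## 5 The Exponent

Theorem 7 loses a constant factor in the number of variables. We now remove that loss for CNF formulas by using larger blocks.

### 5.1 The reduction

A *layout* for an integer $r\ge1$ consists of:

- a partition of $A$ into $r^2$ possibly empty *cells*;
- a grouping of the cells into $t=\lceil r^{1/3}\rceil$ blocks $B_1,\dots,B_t$;
- positive integer *quotas* $r_1,\dots,r_t\le\lceil r^{2/3}\rceil$ with sum $r$.

A joint action is *regular* if it has at most one action in each cell and exactly $r_j$ actions in each $B_j$.

**Lemma 11.** *Let $D\ge2$. In time $(D|\Sigma|)^{O(1)}$ one can compute a layout for some $r\le R$ and a list $\mathbf U$ of $v$ tests, with $L-O(L^{2/3})\le v\le\log D$, such that every $z\in\{0,1\}^v$ equals $\mathbf U(X)$ for some regular joint action $X$.*

*Proof.* List the joint actions. Choose $r\ge1$ such that the family $\mathcal F_0$ of those of cardinality $r$ has at least $(D-1)/L$ members.

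Assign the actions to cells one at a time. A *collision* is a member of $\mathcal F_0$ together with two of its actions that lie in the same cell. At each step, choose a cell that creates the fewest new collisions. Once the first action of a pair is placed, only one of the $r^2$ choices for the second makes them collide. So there are at most $|\mathcal F_0|\binom r2/r^2<|\mathcal F_0|/2$ collisions in total, and at least half of $\mathcal F_0$ has none.

Fix quotas that are as equal as possible. For each collision-free $X$, the ordered list of cells can be cut into $t$ intervals that make $X$ regular. There are at most $r^{2t}$ ways to cut it. Choose the one that serves the most sets. The family $\mathcal F$ of regular joint actions then satisfies
$$|\mathcal F|\ge\frac{D-1}{2Lr^{2t}}.$$

Lemma 4 gives $v_0$ tests, with $L-O(t\log(2L))\le v_0\le L$. Group them by blocks, so that they map $\mathcal F$ into $V=V_1\oplus\dots\oplus V_t$, where $\dim V=v_0$. The image $P$ has density at least $2^{-t}$ in $V$.

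To make the map onto, we use the squaring argument of [1]. If a set misses a fraction $\beta$ of $V$, then its union with a uniformly random translate misses a fraction $\beta^2$ on average. Start from $P$ and take the union with a best translate $u=t+\lceil\log L\rceil$ times. The fraction still missed is at most
$$(1-2^{-t})^{2^u}\le e^{-L}<2^{-v_0},$$
so it is zero. Hence $P+Z=V$, where $Z$ is the span of the $u$ translation vectors. These vectors can be found by exhaustive search in time $D^{O(1)}$.

Let $Z_j$ be the projection of $Z$ to $V_j$. Since $Z\subseteq\bigoplus_jZ_j$, the set $P$ maps onto $\bigoplus_jV_j/Z_j$. Choose a basis in each quotient. Each resulting coordinate is a linear form on one block, and hence a test. Their number $v$ is at least $v_0-tu=L-O(L^{2/3})$. Surjectivity gives $2^v\le D$. ∎

**Patterns.** Suppose $U_i$ lies in $B_j$. A *pattern for $i$* is a choice of $r_j$ cells of $B_j$, each marked with a bit. Its *value* is the sum of these bits modulo 2. An action $a$ *fits* the pattern if either

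- $a\notin B_j$, or
- $a$ lies in a chosen cell, and that cell is marked 1 exactly when $a\in U_i$.

A set of actions fits a pattern if all its members do. There are at most $w=(2r^2)^{\lceil r^{2/3}\rceil}$ patterns for each $i$. Patterns for different indices are regarded as distinct.

**Model.** Let $\Phi$ be a CNF formula with variables $z_1,\dots,z_v$ and $m\ge1$ clauses. A pattern for $i$ *satisfies* a clause if setting $z_i$ to its value makes a literal of the clause true. The $\Sigma$-model is as follows.

- There is an entry state $e_C$ for each clause $C$ and a success state $g_\pi$ for each pattern $\pi$.
- There is a failure state $b_{\pi,\pi'}$ for each two patterns for the same index with different values.
- For every agent, the entry states form one class $E$, and all other classes are singletons.
- We have $e_C\xrightarrow{a}g_\pi$ iff $\pi$ satisfies $C$ and $a$ fits $\pi$.
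- We have $e_C\xrightarrow{a}b_{\pi,\pi'}$ iff $a$ fits both $\pi$ and $\pi'$. There are no other transitions.
- The letter $p$ holds exactly at the success states.

### 5.2 Correctness

**Theorem 12.** *For every signature $\Sigma$ with $D$ sufficiently large, there is a $v\ge\log D-O(\log^{2/3}D)$ with the following property. Every CNF formula $\Phi$ with $v$ variables and $m\ge1$ clauses can be turned into a $\Sigma$-model with*
$$|S|\le m+L\cdot2^{O(R^{2/3}\log(2R))}=m+D^{o(1)}$$
*and a state at which $Kh_Ip$ holds iff $\Phi$ is satisfiable. After preprocessing $\Sigma$ in time $(D|\Sigma|)^{O(1)}$, the construction takes time $|\Sigma|(m+D^{o(1)})^{O(1)}$. All implicit constants are absolute.*

*Proof.* The model above has at most $m+vw+vw^2$ states, and each agent and each action is handled in time $(m+Lw)^{O(1)}$. With Lemma 11 and $r\le R\le L$, this gives the bounds. By Lemma 1, $Kh_Ip$ holds on $E$ iff some nonempty joint action is executable on $E$ and reaches no failure state.

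Let $z$ satisfy $\Phi$, and choose a regular $X$ with $\mathbf U(X)=z$. If $U_i$ lies in $B_j$, the $r_j$ actions of $X\cap B_j$ occupy distinct cells. They therefore determine both the cells and the marks of any pattern for $i$ that $X$ fits. So $X$ fits exactly one pattern for $i$, and its value is $|X\cap U_i|\bmod2=z_i$. Hence $X$ reaches no failure state. Every clause is satisfied by one of these patterns, so $X$ is executable on $E$.

Conversely, let $X$ be any nonempty joint action, regular or not, that is executable on $E$ and reaches no failure state. Then all patterns for $i$ that $X$ fits have the same value. Let $z_i$ be this value, or 0 if there is no such pattern. For each clause $C$, an $X$-successor of $e_C$ must be a state $g_\pi$ such that $X$ fits $\pi$ and $\pi$ satisfies $C$. Thus $z$ satisfies $\Phi$. ∎

### 5.3 Complexity

Write $D_j=D(\Sigma_j)$. Call a sequence $\Sigma_1,\Sigma_2,\dots$ *steady* if $2\le D_j<D_{j+1}\le D_j^{O(1)}$ and $\Sigma_j$ is computable from $j$ in time $D_j^{O(1)}$. The next result needs neither advice nor randomness.

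**Corollary 13.** *Let $0<\varepsilon<1$, and let $(\Sigma_j)$ be steady with $|\Sigma_j|\le D_j^{1-\varepsilon}$ for all large $j$. Suppose $Kh_Ip$ can be checked on $\Sigma_j$-models with the single letter $p$ in time $O(D_j^{1-\varepsilon}|S|^{O(1)})$. Then, for some $\delta>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses is decidable in time $O(2^{(1-\delta)n}m^{O(1)})$.*

*If $|\Sigma_j|=D_j^{o(1)}$, an algorithm running in time $D_j^{1-\varepsilon}N^{O(1)}$ has the same consequence.*

*Proof.* Choose $c\ge1$ such that $D_{j+1}\le D_j^c$, and such that time $O(D_j^c)$ suffices to compute $D_1,\dots,D_{j+1}$ and to preprocess $\Sigma_j$. For large $n$, take the largest $j$ with $D_j\le2^{n/(2c)}$. Then $D_j>2^{n/(2c^2)}$, and the preprocessing costs $O(2^{n/2})$.

Let $v\le\log D_j$ be the number of variables provided by Theorem 12. For each assignment to the first $n-v$ variables, simplify the formula. Decide the remainder directly if it is trivial, and otherwise by Theorem 12 and the assumed algorithm. These calls take total time
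$$2^{n-v}D_j^{1-\varepsilon+o(1)}m^{O(1)}=2^nD_j^{-\varepsilon+o(1)}m^{O(1)}.$$
Any $\delta<\varepsilon/(2c^2)$ works. For the last claim, use $N\le|\Sigma_j||S|^{O(1)}$ on the constructed models and replace $\varepsilon$ by $\varepsilon/2$. ∎

### 5.4 Examples

We know of no CNF algorithm as in Corollary 13. Assuming there is none, the exponent of the superpolynomial factor in each bound below cannot be multiplied by any constant less than 1.

- **Individual actions.** For $k$ agents with a fixed number $b\ge1$ of individual actions each, the time is $(b+1)^kN^{O(1)}$. With perfect information, Theorem 3 gives $b^kN^{O(1)}$. The signatures used in [16] have $b=2$.
- **One action for every nonempty group.** Here $|\Sigma|=2^{(1+o(1))k}$, and $D$ is the $(k+1)$-st Bell number. The time is $|\Sigma|^{(1+o(1))\log\log|\Sigma|}N^{O(1)}$.
- **Full tables.** In [16], only groups that have actions are listed. If all $2^{|I|}$ groups are listed, then $D\le(|A|+1)^{|I|}\le|\Sigma|^{\log|\Sigma|}$, and the time is $|\Sigma|^{\log|\Sigma|}N^{O(1)}$. The matching sequence has $k$ agents with $2^k$ actions each. Its size is $2^{(1+o(1))k}$ in both representations.

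The last two problems take quasi-polynomial time, so they are not $\mathsf{NP}$-hard unless all of $\mathsf{NP}$ does too. Under $\mathsf H$, Theorem 8 shows that they are not solvable in polynomial time.

## 6 Conclusion and Future Work

Under the stated assumptions, the number of joint actions determines which restrictions on signatures make model checking tractable and which leave it $\Delta_2^p$-hard. On steady sequences with $|\Sigma|=D^{o(1)}$, it also determines the optimal running time up to a factor $D^{o(1)}N^{O(1)}$. The corresponding classification for perfect information remains open. There the number of maximal joint actions gives an upper bound, and we do not know whether it is tight for every class of signatures.

## References

[1] N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank & G. Tardos (1999): *Linear Hash Functions*. Journal of the ACM 46(5).

[2] N. Alon, R. Yuster & U. Zwick (1995): *Color-Coding*. Journal of the ACM 42(4).

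[3] J. Flum & M. Grohe (2006): *Parameterized Complexity Theory*. Springer.

[4] M. Grohe (2007): *The Complexity of Homomorphism and Constraint Satisfaction Problems Seen from the Other Side*. Journal of the ACM 54(1).

[5] F. Laroussinie, N. Markey & G. Oreiby (2008): *On the Expressiveness and Complexity of ATL*. Logical Methods in Computer Science 4(2).

[6] F. Laroussinie, N. Markey & Ph. Schnoebelen (2001): *Model Checking CTL+ and FCTL Is Hard*. FoSSaCS, LNCS 2030, pp. 318–331.

[7] B. Liu & Y. Wang (2025): *Distributed Knowing How*. TARK, EPTCS 437, pp. 80–97.

[8] D. Marx (2010): *Can You Beat Treewidth?* Theory of Computing 6.

[9] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li & J. Lynch (2026): *ETH is Dead, Long Live SH*. arXiv:2611.02650.

[10] A. Pajor (1985): *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

[11] M. Pătraşcu & R. Williams (2010): *On the Possibility of Faster SAT Algorithms*. SODA.

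[12] N. Sauer (1972): *On the Density of Families of Sets*. Journal of Combinatorial Theory, Series A 13.

[13] S. Shelah (1972): *A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages*. Pacific Journal of Mathematics 41.

[14] D. Slepian & J. K. Wolf (1973): *Noiseless Coding of Correlated Information Sources*. IEEE Transactions on Information Theory 19(4).

[15] S. Tsukiyama, M. Ide, H. Ariyoshi & I. Shirakawa (1977): *A New Algorithm for Generating All the Maximal Independent Sets*. SIAM Journal on Computing 6(3).

[16] Z. Wang & R. de Haan (2026): *The Model Checking Problem for Distributed Knowing How is $\Delta_2^p$-Complete*. arXiv:2606.26709.
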